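# Minimax Regret for Online Performative Decision Making with Unstable Latent Dynamics

Claude

*Autonomous unpublished manuscript*

A decision maker who steers a population usually sees it only through samples. Chen and Hanasusanto (2026) model this as control of a deterministic latent state with unknown linear-in-feature rewards and transitions. With horizon $H$, batch size $n$, latent dimension $m$ and $D$ features, their regret bound contains a term of order $DH\sqrt{m/n}$. Whether any term linear in $H$ is necessary in their model was left unresolved. We determine the minimax regret up to logarithmic factors. Under their assumptions it is $\min\{H,\,D+H\sqrt{D/n}\}$, once $D$ exceeds a constant multiple of $\log^2H$. We also show that the linear term is caused by instability of the latent dynamics. If a high-precision simulator needs $K$ restarts to follow the realized trajectory, the optimal regret for polylogarithmic $m$ is $\min\{H,\,D+\sqrt{DH(D+K)/n}\}$. With a fixed batch size, subexponential growth of perturbations permits sublinear regret, whereas every positive exponential growth rate can force linear regret. The upper bounds replace recoverability by the weaker condition that the optimal values are Lipschitz. The lower bounds hold for deterministic, correctly specified, recoverable systems.

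*Key words:* performative decision making; latent states; minimax regret; unstable dynamics; optimistic planning

## 1. Introduction

Prices, routing advice and public programs change the populations to which they are applied. A decision maker must learn these effects along a single trajectory, while estimating the current population from a limited sample. It is therefore important to know how much sampling is needed.

Chen and Hanasusanto (2026) give a model in which this question is precise. An $m$-dimensional population statistic evolves deterministically and is observed through $n$ samples per period. Rewards and transitions are linear in $p$ and $q$ known features. Write $D=p+q$. Under a recoverability condition, their Theorem 1 gives, for a sufficiently fine planning grid and fixed regularity constants,

$$\mathrm{Reg}(H)=\widetilde O\Big(D+\sqrt{pH}+\sqrt{mqH}+DH\sqrt{m/n}\Big).\tag{1}$$

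They deduce sublinear regret when $n\gg(m+\log H)\log H$. They also prove an $\Omega(H/\sqrt n)$ lower bound when the state is redrawn independently in every period. As they point out, that bound does not apply to their deterministic model, where earlier samples carry information about the present state.

We show that the value of earlier samples depends on how quickly the dynamics amplify small errors. We measure this by the *restart number*: the number of times that a high-precision simulator must be reinitialized to stay close to the realized trajectory. It is always at most $H$.

**Informal main result.** If the restart number is at most $K$, a finite-grid optimistic algorithm attains

$$\mathrm{Reg}(H)=\widetilde O\left(D+\sqrt{\frac{DH\,\min\{H,\ p+m(q+K)\}}{n}}\right).$$

When $m$ is of order $\log^2H$ and $D\gtrsim\log^2H$, this is optimal up to logarithmic factors, jointly in $H,n,D,K$, whenever it is below the trivial bound of order $H$.

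Our contributions are the following.

- Without additional assumptions, we improve (1) to $O\big(D\log(e+n)+H\sqrt{D\log(e+n)/n}\big)$ in expectation. This saves a factor $\sqrt{mD}$ in the linear term and removes the $\sqrt H$ terms. Regret is sublinear as soon as $n\to\infty$.
- We obtain sublinear regret from one sample per period when perturbations grow subexponentially, and $\widetilde O(\sqrt H)$ regret when they grow polynomially. Contraction is not required. A self-tuning version needs no bound on $K$, at an extra cost $\widetilde O(\sqrt{D/n}\,H^{3/4})$.
- We prove a matching lower bound within the deterministic recoverable model. In particular, the factor $\sqrt D$ is necessary although the model is correctly specified.
- For every growth rate $h\in(0,1]$, we give a two-dimensional system on which regret is linear for each fixed $n$, even when the model is known. For large $n$, its optimal regret per period is of order $\sqrt{h/n}$, up to a factor $\sqrt{\log(e+n/h)}$.

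### 1.1. Related Work

**Performative decision making.** Perdomo et al. (2020) introduced performative prediction, and Brown et al. (2022) added a population state. The closest work is Chen and Hanasusanto (2026), whose bound (1) is the best we know for this model. We use their formulation, their lazy epochs, and their observation that Lipschitz values convert transition errors into regret.

**Learning to control.** Kakade et al. (2020) and Sukhija et al. (2024) bound regret for nonlinear systems with observed states. Hwang et al. (2026) obtain $\widetilde O(\sqrt H)$ regret with a hidden state that has stable linear dynamics. Our state is hidden, and its dynamics may be nonlinear and unstable. Restricting optimistic values to a known regularity class follows Bartlett and Tewari (2009) and Fruit et al. (2018).

**Misspecified linear models.** Misspecification of size $\varepsilon$ costs $\varepsilon\sqrt D$ per period in linear bandits (Lattimore et al. 2020, Zanette et al. 2020). Our regression analysis uses their argument, and the gain of $\sqrt D$ over (1) comes from it. Our first lower bound uses nearly orthogonal features, as in Du et al. (2020) and Lattimore et al. (2020). The new difficulty is that a correctly specified, recoverable system must generate the perturbation from a state that the decision maker samples. We hide that state by secret sharing (Chari et al. 1999), and analyze it through the reduction from noisy observations to erasures of Duc et al. (2014).

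**Tracking and instability.** Our filter is a fixed-share forecaster (Herbster and Warmuth 1998) over simulated trajectories. Dynamical models were combined with expert methods by Chaudhuri et al. (2010) and Hall and Willett (2013). Estimating the filter's error on held-out samples follows Robins and van der Vaart (2006). Lalley (1999) studies the limits of recovering chaotic orbits from noisy data. Our second lower bound adapts the entropy balance behind data-rate theorems (Nair and Evans 2004, Kostina and Hassibi 2019).

### 1.2. Paper Organization and Notation

**Paper Organization.** Section 2 states the model. Section 3 constructs state estimates and confidence bounds. Section 4 presents the planner and the main theorem. Section 5 gives the lower bounds, and Section 6 concludes. Proposition 3 is proved in the text, and the other numbered results are proved in the appendices.

**Notation.** Vector norms are Euclidean, and $\|v\|_M^2=v^\top Mv$. For a finite set $\mathcal S$, $\Pi_{\mathcal S}$ is a nearest-point map. The letter $C$ denotes quantities bounded by a fixed polynomial in the regularity constants $G$ and $L$ defined below. The notation $\widetilde O$ hides such quantities and logarithmic factors. Throughout, $H\ge2$ and $\delta\in(0,1)$.

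## 2. Model and Online Decision Problem

### 2.1. Latent Model and Observations

The population in period $t$ is a distribution $d_t$, with latent state $x_t=\mathbb E_{Z\sim d_t}[\psi(Z)]$ in a compact set $\mathcal X\subset\mathbb R^m$. Actions lie in a compact Euclidean set $\mathcal A$. For a sample-level reward $r$,

$$\mathbb E_{Z\sim d_t}[r(Z,a)]=r_\star(x_t,a)=\theta_\star^\top\Psi(x_t,a),\qquad x_{t+1}=T_\star(x_t,a_t)=W_\star\Phi(x_t,a_t).$$

The maps $\psi,\Psi,\Phi$ are known. The parameters $\theta_\star\in\mathbb R^p$, $W_\star\in\mathbb R^{m\times q}$ and the initial state are unknown.

In period $t$, the decision maker sees a state batch of $n$ independent draws from $d_t$ and chooses $a_t$. It then sees an independent reward batch of size $n$, with average noisy reward $\bar Y_t$.

**Assumption 1 (Invariance and regularity).** *The map $T_\star$ sends $\mathcal X\times\mathcal A$ into $\mathcal X$. A known $G\ge1$ bounds $\|\psi\|$, $\|\Psi\|$, $\|\Phi\|$, $\|\theta_\star\|$, $\|W_\star\|_{\rm op}$, the norms of points of $\mathcal X$, and the Lipschitz constants of $\Psi$ and $\Phi$ in each argument.*

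**Assumption 2 (Reward fluctuation).** *Given the history up to the choice of $a_t$, the variable $\zeta_t=\bar Y_t-r_\star(x_t,a_t)$ is centered and $G/\sqrt n$-sub-Gaussian.*

### 2.2. Benchmark and Regret

Let $V^\star_{H+1}=0$ and $V_t^\star(x)=\max_a\{r_\star(x,a)+V^\star_{t+1}(T_\star(x,a))\}$. The regret is

$$\mathrm{Reg}(H)=V_1^\star(x_1)-\sum_{t=1}^Hr_\star(x_t,a_t)\in[0,2G^2H].$$

**Assumption 3 (Value regularity).** *Each $V_t^\star$ is $L$-Lipschitz on $\mathcal X$, for a known $L$.*

Chen and Hanasusanto assume that the system is *$(L_r,\alpha)$-recoverable* for known $L_r$ and $\alpha<1$. This means that for all $x,y,a$, some action $a'$ satisfies

$$|r_\star(x,a)-r_\star(y,a')|\le L_r\|x-y\|,\qquad\|T_\star(x,a)-T_\star(y,a')\|\le\alpha\|x-y\|.$$

If $V^\star_{t+1}$ is $L$-Lipschitz, matching an optimal action at $x$ gives $V_t^\star(x)-V_t^\star(y)\le(L_r+\alpha L)\|x-y\|$. Recoverability therefore implies Assumption 3 with $L=L_r/(1-\alpha)$, so our assumptions follow from theirs.

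### 2.3. The Restart Number

Fix a precision $0<\varrho\le1/(nH)$.

**Definition 1 (Restart number).** An interval of periods $\{s,\dots,t\}$ is *stable* if every sequence $y_s,\dots,y_t\in\mathcal X$ with

$$\|y_s-x_s\|\le\varrho,\qquad\|y_{k+1}-T_\star(y_k,a_k)\|\le\varrho\quad(s\le k<t)$$

satisfies $\|y_k-x_k\|\le\sqrt\varrho$ for $s\le k\le t$. The *restart number* $K_\varrho$ is the least number of stable intervals that partition $\{1,\dots,H\}$.

Singletons are stable, so $1\le K_\varrho\le H$. The restart number depends on the realized trajectory, and is unaffected by instability far from that trajectory.

To bound it in advance, let $S_k$ be the supremum, over all sequences of $k$ actions, of the Lipschitz constant of the resulting $k$-step map on $\mathcal X$. Set $S_0=1$. Removing the perturbations in Definition 1 one at a time gives

$$\|y_{s+k}-x_{s+k}\|\le\varrho\,(S_0+\dots+S_k).\tag{2}$$

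## 3. State Estimates and Confidence Bounds

The planner needs only a bound on the cumulative squared error of the state estimates. We first construct such bounds and then carry them through the two regressions.

### 3.1. State Error Budgets

After the period-$t$ state batch, a *state estimator* outputs $\tilde x_t\in\mathbb R^m$ and a budget $E_t\ge0$ that is nondecreasing in $t$. The budgets are *valid* if

$$\sum_{s\le t}\|\tilde x_s-x_s\|^2\le E_t\qquad\text{for all }t\le H.$$

We use three estimators.

**(M) Sample mean.** Let $\tilde x_t$ be the mean of $\psi$ over the state batch, and set $E_t=16G^2(H\log3+\log(2/\delta))/n$.

**(F) Restart filter with input $K$.** Choose a $\varrho/2$-net $\mathcal Y\subset\mathcal X$ of $\mathcal X$, and a $\varrho/(4G)$-net $\mathcal W$ of $\{W:\|W\|_{\rm op}\le G\}$ in operator norm. Volume bounds allow

$$|\mathcal Y|\le(5G/\varrho)^m,\qquad|\mathcal W|\le(9G^2/\varrho)^{mq}.$$

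An *expert* $f$ consists of a matrix $W\in\mathcal W$, a set of restart periods containing period 1, and a point of $\mathcal Y$ for each restart. At a restart, its prediction $y_t^f$ is that point. Otherwise,

$$y_t^f=\Pi_{\mathcal Y}\big(W\Phi(y^f_{t-1},a_{t-1})\big).$$

The prior $\pi_f$ draws the matrix and the points uniformly, and restarts in each period $t\ge2$ independently with probability $1/H$.

State samples are processed one at a time. A sample $Z$ from period $t$ adds $\|\psi(Z)-y_t^f\|^2$ to the loss of $f$. Before seeing that sample, the filter forecasts the average of the $y_t^f$ with weights proportional to $\pi_f\exp(-\mathrm{loss}_f/(8G^2))$. The estimate $\tilde x_t$ is the mean of the $n$ forecasts made in period $t$. The budget is $E_t=F(K,n)$, where

$$F(K,n)=3H\varrho+\frac{24G^2}{n}\Big[1+\log|\mathcal W|+K\log(H|\mathcal Y|)+\log\frac{16}\delta\Big].$$

Only the total weight of each pair in $\mathcal W\times\mathcal Y$ needs to be stored.

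**(S) Self-tuning filter, for $n\ge3$.** Take three disjoint parts of the state batch, each of size $n'=\lfloor n/3\rfloor$. Run the filter on the first part. Let $\hat x_t'$ and $\hat x_t''$ be the means of $\psi$ over the other two, and set

$$U_t=\langle\hat x_t'-\tilde x_t,\hat x_t''-\tilde x_t\rangle,\qquad\Upsilon=\frac{40G^2\sqrt H\log(32/\delta)}{n'},\qquad E_t=2\max_{s\le t}\Big(\Upsilon+\sum_{k\le s}U_k\Big)_+.$$

Define the corresponding complexities by

$$\Gamma=\begin{cases}H&\text{for (M)},\\ m(q+K)\log(1/\varrho)&\text{for (F)},\\ m(q+K_\varrho)\log(1/\varrho)+\sqrt H\log(2/\delta)&\text{for (S)}.\end{cases}\tag{3}$$

**Proposition 1 (State error budgets).** *Suppose Assumption 1 holds, and let actions be chosen by any adaptive rule. For each estimator, the following holds outside an event of probability $\delta/2$. The budgets are valid, provided in case (F) that $K_\varrho\le K$, and*

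$$E_H\le C\,(\Gamma+\log(2/\delta))/n.$$

### 3.2. Reward and Transition Confidence Bounds

Let $\mathcal X_\eta\subset\mathcal X$ and $\mathcal A_\eta\subset\mathcal A$ be finite $\eta$-nets. Put $\bar x_t=\Pi_{\mathcal X_\eta}(\tilde x_t)$ and $e_t=\|\bar x_t-x_t\|$. Since $e_t\le2\|\tilde x_t-x_t\|+\eta$, valid budgets imply

$$\Big(\sum_{s\le t}e_s^2\Big)^{1/2}\le\omega_t:=2\sqrt{E_t}+\eta\sqrt H.\tag{4}$$

Write $\Psi_s=\Psi(\bar x_s,a_s)$ and $\Phi_s=\Phi(\bar x_s,a_s)$. For $\lambda>0$, the ridge estimates are

$$\Lambda_t^R=\lambda I+\sum_{s<t}\Psi_s\Psi_s^\top,\qquad\hat\theta_t=(\Lambda_t^R)^{-1}\sum_{s<t}\Psi_s\bar Y_s,$$

$$\Lambda_t^T=\lambda I+\sum_{s<t}\Phi_s\Phi_s^\top,\qquad\hat W_t=\Big(\sum_{s<t}\bar x_{s+1}\Phi_s^\top\Big)(\Lambda_t^T)^{-1}.$$

With $\gamma=\log(1+HG^2/\lambda)$, define

$$\beta_t=G\sqrt\lambda+(1+G^2)\omega_t+G\sqrt{\frac{p\gamma+2\log(2/\delta)}n},$$

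$$b_t(x,a)=\beta_t\Big(\|\Psi(x,a)\|_{(\Lambda_t^R)^{-1}}+L\|\Phi(x,a)\|_{(\Lambda_t^T)^{-1}}\Big).$$

**Proposition 2 (Model confidence).** *Suppose Assumptions 1 and 2 hold. Outside an event of probability $\delta/2$, validity of the budgets implies that for all $t\le H$, $x\in\mathcal X$ and $a\in\mathcal A$,*

$$|(\hat\theta_t-\theta_\star)^\top\Psi(x,a)|+L\|(\hat W_t-W_\star)\Phi(x,a)\|\le b_t(x,a).\tag{5}$$

### 3.3. Lazy Epochs

The first epoch starts at $\tau_1=1$. Epoch $j+1$ starts at the first period in which $\det\Lambda^R_t$ or $\det\Lambda_t^T$ is at least twice its value at $\tau_j$. The two log-determinants increase by at most $p\gamma$ and $q\gamma$ in total. The number of epochs therefore satisfies

$$N_H\le1+D\gamma/\log2.\tag{6}$$

## 4. Optimistic Planning with a Lipschitz Minorant

### 4.1. The Planner

If a function dominates an $L$-Lipschitz function, so does its greatest $L$-Lipschitz minorant. We can therefore regularize an optimistic backup directly, without computing a recoverable core.

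For $v:\mathbb R^m\to\mathbb R$, $y\in\mathcal X_\eta$ and $\tau=\tau_j$, let

$$(Q_jv)(y)=\max_{a\in\mathcal A_\eta}\Big\{\hat\theta_\tau^\top\Psi(y,a)+b_\tau(y,a)+v\big(\hat W_\tau\Phi(y,a)\big)\Big\}.$$

Starting from $v_0=0$, compute

$$v_{k+1}(x)=\min_{y\in\mathcal X_\eta}\big\{(Q_jv_k)(y)+L\|x-y\|\big\},\qquad x\in\mathbb R^m,\quad0\le k<H.\tag{7}$$

Then extract a gain and a potential:

$$g_j=\frac1H\min_{y\in\mathcal X_\eta}v_H(y),\qquad u_j=\max_{0\le k<H}(v_k-kg_j).\tag{8}$$

The construction (8) is a standard device for cycle-mean problems; compare Karp (1978). Put $c_1=G^2(1+L)$.

**Proposition 3 (Regularity and optimism).** *The function $u_j$ is $L$-Lipschitz, and $g_j+u_j\le Q_ju_j$ on $\mathcal X_\eta$. If Assumptions 1 and 3 and inequality (5) hold, then*

$$V_1^\star(x_1)\le Hg_j+2GL+c_1H\eta.$$

*Proof.* Every $v_k$ is $L$-Lipschitz, hence so is $u_j$. The operator $Q_j$ is monotone and commutes with adding constants. Also $Q_jv_k\ge v_{k+1}$ on the grid. Thus, on the grid,

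$$Q_ju_j\ge\max_{0\le k<H}(v_{k+1}-kg_j)=g_j+\max_{1\le k\le H}(v_k-kg_j)\ge g_j+u_j.$$

The last step uses $v_H-Hg_j\ge0=v_0$.

We next show by induction that $v_k\ge V^\star_{H+1-k}-kc_1\eta$ on $\mathcal X$. This is clear for $k=0$. Fix $y\in\mathcal X_\eta$, and choose $a\in\mathcal A_\eta$ within $\eta$ of an action attaining $V^\star_{H-k}(y)$. By (5), the Lipschitz property of $v_k$ and the induction hypothesis,

$$(Q_jv_k)(y)\ge r_\star(y,a)+v_k(T_\star(y,a))\ge V^\star_{H-k}(y)-(k+1)c_1\eta.$$

Assumption 3 gives $V^\star_{H-k}(y)+L\|x-y\|\ge V^\star_{H-k}(x)$ for $x\in\mathcal X$, so (7) completes the induction. Finally, $V_1^\star$ varies by at most $2GL$ over $\mathcal X$. □

**Algorithm 1 (Minorant Latent UCB).** In each period $t$:

1. Observe the state batch, compute $\tilde x_t$, $E_t$ and $\bar x_t$, and update the regressions.
2. If an epoch starts, compute its potential by (7) and (8).
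3. With $j$ the current epoch, play an action attaining $(Q_ju_j)(\bar x_t)$ and observe $\bar Y_t$.

Planning takes $O(H|\mathcal X_\eta|^2|\mathcal A_\eta|)$ distance evaluations per epoch.

### 4.2. Regret Bound

**Theorem 1 (Regret of Minorant Latent UCB).** *Suppose Assumptions 1–3 hold, and let $\Gamma$ be given by (3). Take $\lambda=\max\{\Gamma/n,1/H\}$ for (M) and (F), and $\lambda=1/H$ for (S). Set $\iota=\log(e+H/\lambda)$. Outside an event of probability $\delta$, Algorithm 1 satisfies*

$$\mathrm{Reg}(H)\le C\left[D\iota+\sqrt{\frac{D\iota H\,\big(\Gamma+p\iota+\log(2/\delta)\big)}{n}}+\sqrt{D\iota}\,H\eta\right],\tag{9}$$

*provided in case (F) that $K_\varrho\le K$.*

Versions (M) and (S) use no information about the system beyond that used by Chen and Hanasusanto. Version (M) gives the worst-case rate.

**Corollary 1 (Arbitrary dynamics).** *Under Assumptions 1–3, version (M) with $\delta=1/H$ and $\eta\le n^{-1/2}$ satisfies*

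$$\mathbb E\,\mathrm{Reg}(H)\le C\Big[D\log(e+n)+H\sqrt{D\log(e+n)/n}\Big].$$

Version (F) turns a bound on the growth of perturbations into a smaller regret.

**Corollary 2 (Fixed batch sizes).** *Under Assumptions 1–3, version (F) can be tuned to achieve the following for every $n\ge1$. The bounds on $S_k$ are assumed known, with $c_0\ge1$.*

1. *If $S_k\le c_0(1+k)^\nu$ for a fixed $\nu\ge0$, then $\mathbb E\,\mathrm{Reg}(H)=\widetilde O\big(D+\sqrt{D(p+mq)H/n}\big)$.*
2. *If $S_k\le c_0e^{hk}$ with $0<h\le1$, then*
$$\limsup_{H\to\infty}\frac{\mathbb E\,\mathrm{Reg}(H)}H\le C\sqrt{\frac{Dmh\log(e+n/h)}n}.$$
3. *If $S_k\le e^{o(k)}$, then $\mathbb E\,\mathrm{Reg}(H)=o(H)$.*

## 5. Lower Bounds

Both constructions use the sample space $\{-1,1\}^m$, the map $\psi(Z)=Z$ and the domain $\mathcal X=[-1,1]^m$. The population $d_t$ is the product distribution with mean $x_t$. The sample-level reward is the last coordinate of $Z$, with no additional noise. Hence $p=1$, latent sufficiency holds exactly, and $\mathcal X$ contains every empirical average. The decision maker may inspect all $2n$ samples of each period.

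### 5.1. The Joint Cost of Dimension and Instability

Let $B=\lceil4\log(12H)\rceil$.

**Theorem 2 (Lower bound in the recoverable model).** *Let $n\ge1$, $1\le K\le H$, $m=(B+1)^2$, $q\ge2m$ and $\varrho\le1/(512nH^2)$. There is a family of $(1,0)$-recoverable instances with common feature maps, satisfying Assumptions 1 and 2 with $G=O(\log H)$, that has the following property. For every algorithm, there is an instance on which, with probability at least $3/4$,*

$$K_\varrho\le K\qquad\text{and}\qquad\mathrm{Reg}(H)\ge\min\left\{\frac H4,\ \frac1{200}\sqrt{\frac{qHK}{Bn}}\right\}.$$

In this family, the digits of the initial state store $K$ independent encodings of the best action. The dynamics read one encoding at a time and use it to cancel the signal that other actions would give. Recovery is possible in one step, but the recovering action depends on digits that sampling does not reveal.

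To state the minimax rate, fix $\varrho=1/(512nH^2)$. Let $\mathfrak R(H,n,D,K)$ be the minimax value of

$$\mathbb E\big[\mathrm{Reg}(H)\,\mathbf 1\{K_\varrho\le K\}\big]$$

over $(1,0)$-recoverable instances with $p+q\le D$, $m\le(B+1)^2$ and $G$ as in Theorem 2. The algorithm is given the domains and feature maps. For $K=H$, the criterion is ordinary expected regret.

**Corollary 3 (Minimax regret).** *If $D>2(B+1)^2$, then, up to factors polynomial in $\log(nH)$,*

$$\mathfrak R(H,n,D,K)\asymp\min\left\{H,\ D+\sqrt{\frac{DH(D+K)}n}\right\}.$$

*For $K=H$, the rate is $\min\{H,D+H\sqrt{D/n}\}$, and it is unchanged if the restriction on $m$ is removed.*

### 5.2. Every Exponential Growth Rate Can Force Linear Regret

The features in Theorem 2 depend on $H$ and $n$. The next result uses one fixed system: an unstable scalar recursion with reflecting boundaries, whose distance from zero is charged in the following period.

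For $v\in\mathbb R$ with nearest integer $J$, let $\mathrm{fold}(v)=(-1)^J(v-J)$. This function is 1-Lipschitz, has period 2 and has range $[-1/2,1/2]$. For $h\in(0,1]$ and $\mathcal A=[-1,1]$, set

$$T_\star((y,z),a)=\big(\mathrm{fold}(e^hy+a),\,-|y|/2\big),\qquad r_\star((y,z),a)=z.\tag{10}$$

**Theorem 3 (Linear regret with a known model).** *System (10) is $(1,1/2)$-recoverable, has $S_k\le2e^{hk}$, and satisfies Assumptions 1 and 2 with $m=q=2$ and $G=3$. For every $n$, $H$ and algorithm, even one that knows (10), some initial state gives*

$$\mathbb E\,\mathrm{Reg}(H)\ge\frac{hH-16}{64\sqrt{nh}+32\log(12/h)}.$$

Together with Corollary 1, this shows that $n\to\infty$ is necessary and sufficient for sublinear worst-case regret in fixed dimensions. For fixed $n$, it shows that the subexponential condition in Corollary 2 cannot be relaxed to any exponential rate. When $nh\ge\log^2(12/h)$, the asymptotic regret per period is at least $\sqrt{h/n}/96$. This matches Corollary 2 up to a factor of order $\sqrt{\log(e+n/h)}$.

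## 6. Conclusion

Value regularity and instability play separate roles in this model. Value regularity limits the damage caused by a given estimation error. Instability determines how much estimation error is unavoidable. Accounting for both gives the minimax regret in the horizon, batch size, feature dimension and restart number.

Three questions remain open. We have not shown that the factor $m$ in version (F) is necessary for large latent dimension. We do not know whether the $H^{3/4}$ cost of version (S) is the price of not knowing $K$. Finally, the filter uses $(G/\varrho)^{O(mq)}$ weights, so it is a polynomial-time method only in fixed dimensions. Version (M), which attains the worst-case rate, does not use the filter.

## Appendix A: State Estimation

**Lemma 1 (Adaptive batch errors).** *For $k=1,\dots,N$, let $\xi_k$ be the error of the mean of $\psi$ over $n_0$ fresh independent samples from a distribution determined by the past. Let the vector $v_k$ be determined before those samples are drawn. For fixed $\mu>0$ and $\delta'\in(0,1)$, each of the following holds with probability at least $1-\delta'$:*

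$$\sum_{k\le N}\|\xi_k\|^2\le\frac{16G^2}{n_0}\Big(N\log3+\log\frac1{\delta'}\Big),\tag{11}$$

$$\Big|\sum_{k\le t}\langle\xi_k,v_k\rangle\Big|\le\mu\sum_{k\le t}\|v_k\|^2+\frac{G^2\log(2/\delta')}{2\mu n_0}\quad\text{for all }t\le N.\tag{12}$$

*Proof.* By Pinelis (1994, Theorem 3.5), a sum of $n_0$ independent centered Euclidean vectors of norm at most $c$ has norm at least $r$ with probability at most $2\exp(-r^2/(2n_0c^2))$. Take $c=2G$ and $X_k=n_0\|\xi_k\|^2/(16G^2)$. Conditionally on the past, $\mathbb P(X_k\ge u)\le2e^{-2u}$, so $\mathbb Ee^{X_k}\le3$. Iterating and applying Markov's inequality gives (11).

By Hoeffding's lemma, $\langle\xi_k,v_k\rangle$ is conditionally $G\|v_k\|/\sqrt{n_0}$-sub-Gaussian. Hence

$$\exp\Big(\nu\sum_{k\le t}\langle\xi_k,v_k\rangle-\frac{\nu^2G^2}{2n_0}\sum_{k\le t}\|v_k\|^2\Big)$$

is a supermartingale. Ville's inequality with $\nu=\pm2\mu n_0/G^2$ gives (12). □

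*Proof of Proposition 1.* Case (M) is (11). For the other cases, we first show that, with probability at least $1-\delta/4$, the filter satisfies

$$\sum_{t\le H}\|\tilde x_t-x_t\|^2\le F(K_\varrho,n).\tag{13}$$

**Comparison with every expert.** Index the state samples by $k$. Let $\psi_k$ be the observed feature vector, $x_{(k)}$ its conditional mean, $\hat y_k$ the forecast and $y^f_{(k)}$ the prediction of expert $f$.

The function $y\mapsto\exp(-\|\psi_k-y\|^2/(8G^2))$ is concave where $\|\psi_k-y\|\le2G$. At step $k$, the total unnormalized weight is therefore multiplied by at most $\exp(-\|\psi_k-\hat y_k\|^2/(8G^2))$. Comparing the final total with the weight of $f$ gives

$$\sum_k\|\psi_k-\hat y_k\|^2\le\sum_k\|\psi_k-y_{(k)}^f\|^2+8G^2\log(1/\pi_f).$$

With $\xi_k=\psi_k-x_{(k)}$, expand each loss as

$$\|\psi_k-y\|^2=\|\xi_k\|^2+\|y-x_{(k)}\|^2-2\langle\xi_k,y-x_{(k)}\rangle.$$

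Apply (12) with $n_0=1$ and $\mu=1/4$, to the forecasts at level $\delta/8$ and to each expert at level $\pi_f\delta/8$. With probability at least $1-\delta/4$, every $f$ satisfies

$$\frac12\sum_k\|\hat y_k-x_{(k)}\|^2\le\frac32\sum_k\|y^f_{(k)}-x_{(k)}\|^2+12G^2\log\frac1{\pi_f}+8G^2\log\frac{16}\delta.$$

Jensen's inequality within each period yields

$$\sum_t\|\tilde x_t-x_t\|^2\le3\sum_t\|y_t^f-x_t\|^2+\frac{24G^2}n\log\frac{16}{\pi_f\delta}.\tag{14}$$

**A good expert.** Since (14) holds for all experts at once, we may choose $f$ after the trajectory is realized. Take $W\in\mathcal W$ nearest to $W_\star$. Restart at the first period $s$ of each interval in a minimal stable partition, from the point $\Pi_{\mathcal Y}(x_s)$.

For $y\in\mathcal X$, we have $\|W\Phi(y,a)-T_\star(y,a)\|\le\varrho/4$ and $T_\star(y,a)\in\mathcal X$. Therefore

$$\|\Pi_{\mathcal Y}(W\Phi(y,a))-T_\star(y,a)\|\le2\cdot\frac\varrho4+\frac\varrho2=\varrho.$$

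Definition 1 now gives $\|y_t^f-x_t\|^2\le\varrho$ in every period. Since $(1-1/H)^{H-1}\ge1/e$,

$$\log(1/\pi_f)\le1+\log|\mathcal W|+K_\varrho\log(H|\mathcal Y|).$$

This proves (13). Case (F) follows from the net sizes and $\varrho\le1/(nH)$.

**Self-tuning.** Put $v_t=x_t-\tilde x_t$ and $\Xi_t=\sum_{s\le t}\|v_s\|^2$. Let $\xi_t'=\hat x_t'-x_t$ and $\xi_t''=\hat x_t''-x_t$. Then

$$U_t=\|v_t\|^2+\langle\xi_t',v_t\rangle+\langle\xi_t'',v_t\rangle+\langle\xi_t'',\xi_t'\rangle.$$

Reveal the three parts of each batch in order. Apply (12) with $\mu=1/4$ to the first two inner products, and with $\mu=H^{-1/2}$ to the third. Apply (11) to obtain $\sum_t\|\xi_t'\|^2\le32G^2H\log(32/\delta)/n'$. Use level $\delta/16$ in all four applications. Outside an event of probability $\delta/4$,

$$\Big|\sum_{s\le t}U_s-\Xi_t\Big|\le\Xi_t/2+\Upsilon\qquad\text{for all }t.$$

Consequently $\Xi_t\le E_t\le3\Xi_H+4\Upsilon$. Inequality (13), with $n'\ge n/5$ in place of $n$, completes case (S). □

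## Appendix B: Confidence Bounds

*Proof of Proposition 2.* We use Theorem 1 of Abbasi-Yadkori et al. (2011). For predictable covariates $\Psi_s$ and conditionally $G/\sqrt n$-sub-Gaussian noise $\zeta_s$, it states that with probability at least $1-\delta/2$, for all $t$,

$$\Big\|\sum_{s<t}\Psi_s\zeta_s\Big\|^2_{(\Lambda_t^R)^{-1}}\le\frac{G^2}n\Big(\log\frac{\det\Lambda_t^R}{\lambda^p}+2\log\frac2\delta\Big).$$

The log-determinant ratio is at most $p\gamma$. Work on this event, and assume (4).

**Reward.** Let $P$ have columns $\Psi_s$, $s<t$. Since $PP^\top\preceq\Lambda_t^R$, we have $\|(\Lambda_t^R)^{-1/2}P\|_{\rm op}\le1$. Write $\bar Y_s=\theta_\star^\top\Psi_s+\zeta_s+\epsilon_s$, where $|\epsilon_s|\le G^2e_s$. Then

$$(\Lambda_t^R)^{1/2}(\hat\theta_t-\theta_\star)=(\Lambda_t^R)^{-1/2}(-\lambda\theta_\star+P\epsilon+P\zeta).$$

The first two terms have norms at most $G\sqrt\lambda$ and $G^2\omega_t$. The third is bounded above. Hence $\|\hat\theta_t-\theta_\star\|_{\Lambda_t^R}\le\beta_t$.

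**Transition.** Let $P'$ have columns $\Phi_s$, and let $R$ have columns $\bar x_{s+1}-W_\star\Phi_s$, for $s<t$. Column $s$ of $R$ has norm at most $e_{s+1}+G^2e_s$, so $\|R\|_{\rm op}\le(1+G^2)\omega_t$. Thus

$$\|(\hat W_t-W_\star)(\Lambda_t^T)^{1/2}\|_{\rm op}=\|(-\lambda W_\star+RP'^\top)(\Lambda_t^T)^{-1/2}\|_{\rm op}\le G\sqrt\lambda+(1+G^2)\omega_t\le\beta_t.$$

These two bounds give (5). □

## Appendix C: Regret Proofs

*Proof of Theorem 1.* Work outside the exceptional events of Propositions 1 and 2. In case (F), assume also that $K_\varrho\le K$. Then (4) and (5) hold. Call a period *interior* if the next period belongs to the same epoch.

**One-step bound.** Let $t$ be interior in epoch $j$, and write $b_{(t)}=b_{\tau_j}(\bar x_t,a_t)$. Proposition 3, the choice of $a_t$ and (5) give

$$\begin{aligned}g_j+u_j(\bar x_t)&\le\hat\theta_{\tau_j}^\top\Psi_t+b_{(t)}+u_j(\hat W_{\tau_j}\Phi_t)\\&\le r_\star(\bar x_t,a_t)+u_j(T_\star(\bar x_t,a_t))+2b_{(t)}\\&\le r_\star(x_t,a_t)+u_j(x_{t+1})+2b_{(t)}+c_1e_t.\end{aligned}$$

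Therefore

$$g_j-r_\star(x_t,a_t)\le u_j(x_{t+1})-u_j(x_t)+2b_{(t)}+(c_1+L)e_t.$$

**Summation.** Write the regret as $\sum_t\big(V_1^\star(x_1)/H-r_\star(x_t,a_t)\big)$. The last period of an epoch contributes at most $2G^2$. Over the interior periods of an epoch, the potential differences sum to at most $2GL$. The optimism bound in Proposition 3 and (4) now yield

$$\mathrm{Reg}(H)\le2GL+c_1H\eta+2G(G+L)N_H+2\sum_{t\text{ interior}}b_{(t)}+(c_1+L)\sqrt H\,\omega_H.\tag{15}$$

**Bonus sum.** For an interior period $t$ of epoch $j$, put $w_t=\|\Psi_t\|^2_{(\Lambda_t^R)^{-1}}$. We have

$$(1+w_t)\det\Lambda_t^R=\det\Lambda_{t+1}^R<2\det\Lambda_{\tau_j}^R,$$

so $w_t<1$. The eigenvalues of $(\Lambda_{\tau_j}^R)^{-1}\Lambda_t^R$ are at least 1 and have product below 2. Hence $\Lambda_t^R\preceq2\Lambda_{\tau_j}^R$, and

$$\|\Psi_t\|^2_{(\Lambda^R_{\tau_j})^{-1}}\le2w_t\le4\log(1+w_t).$$

The right side sums to at most $4p\gamma$. The same argument applies to $\Phi_t$. Since $\beta_t$ is nondecreasing, Cauchy–Schwarz gives

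$$\sum_{t\text{ interior}}b_{(t)}\le2\beta_H(\sqrt p+L\sqrt q)\sqrt{H\gamma}.$$

**Combining the bounds.** We have $\gamma\le C\iota$. Proposition 1 and the choice of $\lambda$ give

$$\omega_H\le\beta_H\le C\left[H^{-1/2}+\sqrt{\frac{\Gamma+p\iota+\log(2/\delta)}n}+\eta\sqrt H\right].$$

Substituting these estimates and (6) into (15) proves (9). □

*Proof of Corollary 1.* Here $\iota\le\log(e+n)$ and $\log(2/\delta)\le H$. If $p\iota>H$, the claim follows from $\mathrm{Reg}(H)\le2G^2H$. Otherwise it follows from (9). The exceptional event contributes at most $2G^2$ to the expectation. □

*Proof of Corollary 2.* Take $\delta=\eta=1/H$.

For part 1, let $\varrho=(nc_0^2H^{2\nu+2})^{-1}$. Then $\sum_{k<H}S_k\le c_0H^{\nu+1}\le\varrho^{-1/2}$, so (2) gives $K_\varrho=1$. Apply (9) with $K=1$.

For part 2, let $\varrho=(nc_0^2H^4)^{-1}$ and $\ell=h^{-1}\log(\sqrt nH)$. For $k\le\ell$ with $k<H$,

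$$S_0+\dots+S_k\le c_0\sqrt nH^2=\varrho^{-1/2}.$$

Every interval of at most $\lfloor\ell\rfloor+1$ periods is therefore stable, and we may take $K=\lceil H/\ell\rceil$. As $H\to\infty$, we have $\Gamma/H\to4mh$ and $\iota\to\log(e+n/(4mh))$. Divide (9) by $H$.

For part 3, the hypothesis of part 2 holds for every $h\in(0,1]$, with $c_0$ depending on $h$. The limiting bound does not depend on $c_0$ and tends to zero with $h$. Let $h$ decrease to zero sufficiently slowly with $H$. □

## Appendix D: Lower Bound Proofs

Let $\mathsf B_u$ be the law of a random sign with mean $u$. Bounding relative entropy by the chi-squared divergence gives

$$\mathrm{KL}(\mathsf B_u\|\mathsf B_v)\le\frac{(u-v)^2}{1-v^2}.\tag{16}$$

### D.1. Proof of Theorem 2

Set

$$\ell=\lceil H/K\rceil,\qquad\varepsilon=\frac1{16\sqrt{2n\ell}},\qquad\kappa=2\sqrt{\frac B{q-m}},\qquad\Delta=\min\{1/2,\varepsilon/\kappa\}.$$

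Divide the horizon into consecutive blocks of $\ell$ periods, with a possibly shorter last block. There are at most $K$ blocks.

**Nearly orthogonal vectors.** There are unit vectors $\phi_i\in\mathbb R^{q-m}$, indexed by $i\in\{\pm1\}^B$, with $|\langle\phi_i,\phi_{i'}\rangle|\le\kappa$ for $i\ne i'$. Indeed, for independent normalized random sign vectors, Hoeffding's inequality bounds the failure probability by $4^Be^{-2B}<1$.

**State coordinates.** Write $x=(y,z)$, where $z$ is the reward coordinate. The $B^2+2B$ coordinates of $y$ consist of:

- $B$ groups of $B$ *share* coordinates;
- $B$ *key* coordinates;
- $B$ *counter* coordinates.

Share and key coordinates are called *tape* coordinates. For a sign vector $s\in\{\pm1\}^{m-1}$, let $\mathrm{dec}(s)\in\{\pm1\}^B$ list the products of its signs over the share groups. Let $\mathrm{key}(s)$ be its key part, and let $\mathrm{cnt}(s)\in\{0,\dots,2^B-1\}$ be the integer encoded in binary by its counter part. Note that $2^B\ge\ell$. Define

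$$\chi_s(y)=\min\Big\{1,\ \big(\min_cs_cy_c/\varepsilon\big)_+\Big\}.$$

This function is $1/\varepsilon$-Lipschitz and vanishes outside the open orthant of $s$. At most one $\chi_s$ is nonzero at any point.

Let $\mathcal Q=[-4\varepsilon,4\varepsilon]^{m-1}$. Define $F_s(y)$ by the following rule, followed by coordinatewise clipping to $\mathcal Q$.

- If $\mathrm{cnt}(s)<\ell-1$, keep the tape coordinates. Set the counter coordinates to $3\varepsilon$ times the sign encoding of $\mathrm{cnt}(s)+1$.
- Otherwise, replace each tape coordinate $y_c$ by $4(y_c-3\varepsilon s_c)$. Set the counter coordinates to $3\varepsilon$ times the sign encoding of 0.

Also put

$$f_s(i)=-\Delta\langle\phi_{\mathrm{dec}(s)},\phi_i\rangle\,\mathbf 1\{i\ne\mathrm{dec}(s)\}\in[-\varepsilon,\varepsilon].$$

**Dynamics.** An action is

$$a=(i,\pi,v,w)\in\{\pm1\}^B\times\{\pm1\}^B\times\mathcal Q\times[-\varepsilon,\varepsilon].$$

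Define the known map

$$M(y,a)=(v,w)+\sum_{s:\,\mathrm{key}(s)\ne\pi}\chi_s(y)\Big[(F_s(y),f_s(i))-(v,w)\Big].$$

By convexity, it takes values in $\mathcal Q\times[-\varepsilon,\varepsilon]$. For an unknown $I\in\{\pm1\}^B$, let

$$T_\star((y,z),a)=M(y,a)+\big(0,\ \Delta\langle\phi_I,\phi_i\rangle\big).$$

This transition is linear in the known features $\Phi=(M,\phi_i)\in\mathbb R^q$, with $\|W_\star\|_{\rm op}\le2$. It maps into $\mathcal X$.

**Regularity and recovery.** On each closed orthant, at most one summand of $M$ is nonzero. Its bracket has norm at most $8\varepsilon\sqrt m$ and is 4-Lipschitz in $y$. Hence $M$ is $(8\sqrt m+4)$-Lipschitz in $y$ on each orthant, and therefore on the whole cube.

The map $M$ is 1-Lipschitz in $(v,w)$. Distinct values of $(i,\pi)$ are at distance at least 2, and $\|\Phi\|\le\sqrt m+1$. Assumptions 1 and 2 thus hold with $G=O(\sqrt m)=O(\log H)$.

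Given $x=(y,z)$, $x'=(y',z')$ and $a$, choose $a'$ as follows. Keep the same $i$, take $(v',w')=M(y,a)$, and let $\pi'$ be the signs of the key coordinates of $y'$, with arbitrary signs at zeros. Every summand of $M(y',a')$ vanishes, so $T_\star(x',a')=T_\star(x,a)$. The rewards differ by $|z-z'|$. The system is therefore $(1,0)$-recoverable.

**The prior.** Draw $I$ uniformly. For each tape coordinate $c$ and each $j\le K$, draw a digit $s_{c,j}\in\{\pm1\}$. Key digits are independent and uniform. Independently for each $j$ and each group $k$, the $B$ share digits are uniform subject to having product $I_k$.

Define a reference path $y_t^\circ$. Its counter is $3\varepsilon$ times the encoding of $(t-1)\bmod\ell$. In block $j$, its tape coordinates are

$$y^\circ_{t,c}=3\varepsilon\sum_{r=0}^{K-j}4^{-r}s_{c,j+r}.$$

These satisfy $2\varepsilon\le s_{c,j}y^\circ_{t,c}\le4\varepsilon$. If $s$ is the sign vector of $y_t^\circ$, then $\mathrm{dec}(s)=I$, and $\chi_s=1$ within distance $\varepsilon$ of $y_t^\circ$. Moreover, $F_s(y_t^\circ)=y^\circ_{t+1}$ for $t<H$. The initial state is $x_1=(y_1^\circ,0)$.

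Call period $t$ a *hit* if $i_t=I$, or if $\pi_t$ equals the vector of key digits of the current block. Until a hit occurs, the state is $(y_t^\circ,0)$, because $f_s(i_t)$ cancels $\Delta\langle\phi_I,\phi_{i_t}\rangle$.

Consider a *reference run*, in which the algorithm receives samples with mean $(y_t^\circ,0)$ regardless of its actions. The real and reference runs can be coupled to agree through the first hit. It suffices to bound the probability of a hit in the reference run.

**Reduction to erasures.** Generate a sample of tape coordinate $c$ in block $j$ in two steps. First draw $r\ge0$ with probability $\frac34\,4^{-r}$, and assign the sample to digit $(c,j+r)$. Then draw a sign with mean $4\varepsilon s_{c,j+r}$, or with mean zero if $j+r>K$. The resulting sign has mean $y^\circ_{t,c}$.

Let $N_{c,j}$ count the samples assigned to digit $(c,j)$ over the whole horizon. Then $\mathbb EN_{c,j}\le2n\ell$. Given the assignments, these samples have a joint law $P_+$ or $P_-$ according to the value of the digit. By (16), one sample contributes relative entropy at most $128\varepsilon^2$. Pinsker's inequality gives

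$$\tau_{c,j}:=\mathrm{TV}(P_+,P_-)\le8\varepsilon\sqrt{N_{c,j}},\qquad\mathbb E\tau_{c,j}\le8\varepsilon\sqrt{2n\ell}=\tfrac12.$$

Write $P_\pm=(1-\tau_{c,j})P_0+\tau_{c,j}P'_\pm$. We may therefore *expose* the digit with probability $\tau_{c,j}$, drawing its samples from $P'_{s_{c,j}}$ if it is exposed and from $P_0$ otherwise. The exposure pattern is independent of $I$ and of all digits. Exposures in different coordinates are independent, and each has probability at most $1/2$.

Let the *view* consist of the assignments, the exposure pattern, the exposed digits, all samples and the algorithm's random seed. All actions of the reference run are functions of the view.

**Hits are unlikely.** The probability that all $B$ digits of some share group are exposed for some $j$ is at most $KB2^{-B}$. Otherwise, the exposed digits are independent uniform signs whatever the value of $I$. In that case $I$ is uniform given the view, and the probability that some $i_t$ equals $I$ is at most $H2^{-B}$.

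Unexposed key digits are independent and uniform given the view. If $X$ counts the unexposed key digits of a block, then any one $\pi_t$ matches that block's key with probability at most $\mathbb E2^{-X}\le(3/4)^B$. Since $B\le(3/2)^B$, the total probability of a hit is at most

$$KB2^{-B}+H2^{-B}+H(3/4)^B\le3H(3/4)^B\le1/4.$$

By averaging, some fixed $(I,x_1)$ has no hit with probability at least $3/4$.

**Regret and restart number.** Without a hit, the algorithm has mean reward zero in every period. The benchmark can play $i=I$, $w=0$ and the matching key, earning $\Delta$ from period 2 onward. Using $\ell\le2H/K$ and $q-m\ge q/2$,

$$\mathrm{Reg}(H)\ge\frac{H\Delta}2\ge\min\left\{\frac H4,\ \frac1{128\sqrt2}\sqrt{\frac{qHK}{Bn}}\right\}.$$

Finally, consider a transition within a block, in a run without hits. Within distance $\varepsilon$ of the true state, it clips the tape coordinates and sets all other coordinates to constants. It is thus 1-Lipschitz there. Since $H\varrho\le\sqrt\varrho\le\varepsilon$, induction shows that a sequence as in Definition 1 has error at most $(k+1)\varrho\le\sqrt\varrho$ after $k$ steps of the block. Each block is stable, so $K_\varrho\le K$. □

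### D.2. Proof of Corollary 3

The upper bound follows from Theorem 1, version (F), with $\delta=\eta=1/H$, and from $\mathrm{Reg}(H)\le2G^2H$. For $K=H$, Corollary 1 applies for every $m$.

Theorem 2 with $q=D-1$ gives the lower bound $\min\{H,\sqrt{DHK/n}\}$ up to logarithmic factors. For the remaining terms, use stateless instances with $\mathcal X=\{0\}$, $q=1$, $\Phi=0$ and $\Psi(0,a)=a$. These are recoverable and have $K_\varrho=1$.

First let the actions be the $D-1$ standard basis vectors, let $\theta_\star$ be a uniformly random one of them, and use noiseless rewards. With probability at least $1/2$, it is not played in the first $\min\{H,\lfloor(D-1)/2\rfloor\}$ periods. This gives $\Omega(\min\{H,D\})$ and settles the case $D>H$.

For $D\le H$, use Lattimore and Szepesvári (2020, Theorem 24.2). For the unit ball in $\mathbb R^p$ with $p\le2H$ and standard Gaussian noise, it states that every policy has expected regret at least $p\sqrt H/(16\sqrt3)$ for some $\theta$ with $\|\theta\|^2=p^2/(48H)$.

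Give each reward sample standard Gaussian noise. The batch mean is sufficient and has variance $1/n$, so both the parameter and the regret are rescaled by $n^{-1/2}$. Taking $p=\min\{D-1,\lfloor\sqrt{nH}\rfloor\}$ keeps $\|\theta_\star\|\le1$ and gives $\Omega(\min\{H,D\sqrt{H/n}\})$. The largest of the three lower bounds has the claimed order. □

### D.3. Proof of Theorem 3

Take $\Phi=T_\star$ and let $W_\star$ be the identity. The bounds on $G$ and $S_k$ follow directly from (10). The action interval covers a full period of $\mathrm{fold}$, so the first coordinate of any transition can be matched exactly from any state. The second coordinate is $1/2$-Lipschitz. This proves recoverability.

The regret bound is trivial unless $hH>16$. In that case, put

$$\ell=\lceil1/h\rceil\le H-2,\qquad\varepsilon=(2n\ell)^{-1/2}.$$

Let $z_1=0$, and draw $y_1$ uniformly from $(-\varepsilon/2,\varepsilon/2)$. Write $\mu_t=\mathbb E|y_t|$, so that $\mu_1=\varepsilon/4$. The benchmark keeps $y_t=0$ from period 2 onward. Hence

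$$R:=\sum_{t=2}^{H-1}\mu_t=2\,\mathbb E\,\mathrm{Reg}(H).$$

We bound the information that an augmented record of the run carries about $y_1$, first from below and then from above.

**The record.** Fix a residue $o$ modulo $\ell$. Mark period 1 and all periods in $\{2,\dots,H-1\}$ congruent to $o$. Consecutive marked periods are at most $\ell$ apart, and the last one satisfies $t^\ast\ge H-\ell$.

Let $[v]$ denote the nearest integer to $v$. Put $N_t=[y_t/\varepsilon]$ and $J_t=[e^hy_t+a_t]$. For $t=1,\dots,t^\ast-1$, the record lists, in order:

1. $N_t$, if $t$ is marked;
2. the $2n$ first coordinates sampled in period $t$, which have mean $y_t$;
3. the $2n$ second coordinates sampled in period $t+1$, which have mean $-|y_t|/2$;
4. $J_t$.

The record ends with $N_{t^\ast}$. Condition throughout on the algorithm's seed and on the second coordinates sampled in period 1, which are independent of $y_1$. Each $a_t$ is then determined by the entries preceding $J_t$. Let $\mathcal I$ be the mutual information between $y_1$ and the record.

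**Information required.** Given the record, $y_{t^\ast}$ is a known affine function of $y_1$ with slope $\pm e^{h(t^\ast-1)}$. It also lies in a known interval of length $\varepsilon$. So $y_1$ is confined to a known interval of length $\varepsilon e^{-h(t^\ast-1)}$. Comparing differential entropies and using $h\ell\le2$,

$$\mathcal I\ge h(t^\ast-1)\ge hH-3.\tag{17}$$

**Information in the samples.** Let $s<t^\ast$ be marked. Propagate $\varepsilon N_s$ through the recorded affine branches, and clip each resulting value to $[-1/2,1/2]$. For each period $t\ge s$ before the next mark, this gives a prediction $\hat y_t$ determined by earlier entries. Since $h(t-s)<1$,

$$|y_t-\hat y_t|^2\le e^2\min\{|y_s|,\varepsilon/2\}^2\le e^2\varepsilon|y_s|/2.$$

The conditional information in a sample is at most its expected relative entropy from any reference law determined by earlier entries. Use the reference means $\hat y_t$ and $-|\hat y_t|/2$. By (16), one sample of each kind contributes a total of at most $(\frac43+\frac4{15})\,\mathbb E|y_t-\hat y_t|^2$. There are at most $2n\ell=\varepsilon^{-2}$ such pairs before the next mark. Together they contribute at most $6\mu_s/\varepsilon$, which equals $3/2$ for $s=1$.

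**Information in the integers.** For an integer-valued $N$ and $0<\sigma\le1/2$, comparison with the law proportional to $\sigma^{|k|}$ bounds the Shannon entropy:

$$\mathrm{Ent}(N)\le\log\frac{1+\sigma}{1-\sigma}+\mathbb E|N|\log\frac1\sigma\le3\sigma+\mathbb E|N|\log\frac1\sigma.\tag{18}$$

We have $N_1=0$ and $|N_s|\le2|y_s|/\varepsilon$. Taking $\sigma=1/12$, each marked period $s\ge2$ contributes at most $1/4+5\mu_s/\varepsilon$. There are at most $hH+1$ such periods.

The entry $J_t$ contributes at most $\mathrm{Ent}(J_t-[a_t])$. Moreover,

$$|J_t-[a_t]|\le2|J_t-a_t|\le2(e|y_t|+|y_{t+1}|).$$

Apply (18) with $\sigma=h/12$ and sum over $t<t^\ast$. These entries contribute at most

$$\frac{hH}4+2\big(e\mu_1+(e+1)R\big)\log\frac{12}h\le\frac{hH}4+3+8R\log\frac{12}h.$$

Here we used $\mu_1\le\sqrt h/(4\sqrt2)$ and $\sqrt h\log(12/h)\le\log12$ for $h\le1$.

**Combining the bounds.** The chain rule and (17) give

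$$\frac{hH}2-8\le\frac{11}\varepsilon\sum_{s\ge2\text{ marked}}\mu_s+8R\log\frac{12}h.$$

Average over the $\ell$ residues $o$. The sum becomes $R/\ell$, and $11/(\varepsilon\ell)\le11\sqrt{2nh}\le16\sqrt{nh}$. Therefore

$$\mathbb E\,\mathrm{Reg}(H)=\frac R2\ge\frac{hH-16}{64\sqrt{nh}+32\log(12/h)}.$$

This holds on average over $y_1$, and hence for some initial state. □
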